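# The Sample Complexity of Overparameterized Deep Convolutional Networks, Target by Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples deep ReLU networks need when their width is unlimited and only the size of their weights is regularized. The answer has the same form for convolutional networks (CNNs), locally-connected networks (LCNs) and fully-connected networks (FCNs), and it holds for *every* bounded target on Gaussian inputs. It is $sR^2$, where $s$ is the fan-in of the first layer and $R$ is the least product of layer Frobenius norms with which the architecture approximates the target. At fixed accuracy, and for sample sizes up to $e^{c\sqrt d}$ in dimension $d$, the upper and lower bounds differ only by the squared depth, a subpolynomial factor and a halving of the error tolerance.

As a consequence, weight sharing can be worth a superpolynomial factor, with no restriction on computation. On the task for which Wang and Wu separated narrow CNNs from LCNs by a factor of about $d$, CNNs of unlimited width need $\widetilde O(\log^2 d)$ samples, FCNs need $d^{2+o(1)}$, and LCNs need $d^{\frac12\log_2 d-O(1)}$. The LCN lower bound holds for all translation-invariant targets of constant variance. The main new tool is a Rademacher bound for deep CNNs that is independent of the number of channels and logarithmic in $d$.

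## 1 Introduction

CNNs generalize from far fewer images than FCNs, even when both are large enough to fit random labels [ZBH+17]. Locality and weight sharing are the usual explanations. A theory of these inductive biases should say, for a given target, how many samples each architecture needs.

[LZA21] constructed a task on which FCNs need $\Omega(d^2)$ samples and CNNs need $O(1)$. [WW23] separated the two biases on a single task, obtaining $\widetilde O(\log^2d)$ samples for deep CNNs, about $d$ for LCNs and $\Omega(d^2)$ for FCNs. [LKW+24] proved similar polynomial gaps in a more image-like model.

These results concern specially designed targets. Their lower bounds come from symmetries of the training algorithm, so they are limited by the size of the symmetry group. Their upper bounds use networks sized to fit the target: the CNN and LCN in the separation of [WW23] have at most four channels, and the proof counts parameters. This leaves open what the architectures contribute once they are wide enough to memorize.

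### 1.1 Our Results

We study the networks of [WW23] with ReLU activations, no limit on the number of channels, and a penalty on the weights.

**A law for every target.** Let $R(\theta)$ be the product of the Frobenius norms of the layers. Let $\Gamma_\epsilon$ be the infimum of $sR(\theta)^2$ over networks with squared error at most $\epsilon$. Here $s$ is the filter size, and $s=d$ for FCNs. For all three architectures, every depth $L$ and every bounded target, the sample complexity at fixed noise level satisfies
$$\min\{\Gamma_\epsilon^{1-o(1)},\,e^{c\sqrt d}\}\ \le\ \mathcal C(h^*,\epsilon)\ \le\ \widetilde O\big(L^2(s+\Gamma_{\epsilon/2})/\epsilon^2\big).$$
The lower bound holds even if an oracle tunes a separate weight decay for each layer. The upper bound is attained by an estimator that does not depend on the target.

**The value of weight sharing and locality.** The law reduces the comparison of architectures to a deterministic question about norms. For filter size two we obtain the following.

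- *CNNs vs. LCNs.* A norm-regularized LCN trained on $n$ samples essentially depends on only $2^{O(\sqrt{\log n})}$ pixels. It therefore needs $d^{\frac12\log_2d-O(1)}$ samples or more for every translation-invariant target of constant variance. Up to polynomial factors, this is also the most that weight sharing can save.
- *LCNs vs. FCNs.* Locality alone lowers $\Gamma_\epsilon$ by at most a factor $d/2$, and it can raise it superpolynomially.

| Target, clipped to $[-1,1]$ | CNN | LCN | FCN |
|---|---|---|---|
| $x_1x_2$ | $\widetilde O(\log^2d)$ | $\widetilde O(\log^2d)$ | $d^{1+o(1)}$ |
| $x_1x_d$ | $d^{1+o(1)}$ | $d^{1+o(1)}$ | $d^{1+o(1)}$ |
| $d^{-1/2}\sum_ix_i$ | $\widetilde O(\log^2d)$ | $d^{\frac12\log_2d-O(1)}$ | $d^{1+o(1)}$ |
| separation task of [WW23] | $\widetilde O(\log^2d)$ | $d^{\frac12\log_2d-O(1)}$ | $d^{2+o(1)}$ |

**Technical contribution.** Peeling a CNN layer by layer in the standard way loses a constant factor per layer, hence a power of $d$ in total. We lose only $1+O(n^{-1/2})$ per layer, by alternating between random signs and fixed balanced signs. For the lower bound, we show that any bounded labels can be interpolated with $sR^2\le n^{1+o(1)}$, even when $n$ is superpolynomial in $d$.

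**Related work.** Deriving a sample lower bound from a cheap interpolant is an idea of [POW+24], who used it to separate depths two and three. Appendix A gives a fuller comparison.

### 1.2 Notations

The letters $C,c$ denote positive absolute constants that may change between occurrences. The notation $\widetilde O(X)$ hides powers of $\log X$. We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for the Euclidean norm. Norms and means of functions are taken under the standard Gaussian measure. We set $\sigma(t)=\max(t,0)$, $\pi(t)=\max(-1,\min(t,1))$ and $\kappa(n)=\exp(C(\log\log n)^2)=n^{o(1)}$.

## 2 Preliminaries

The data are $n\ge16$ independent pairs with $\mathbf x_j\sim\mathcal N(0,I_d)$ and $y_j=h^*(\mathbf x_j)+\xi_j$. The target $h^*$ takes values in $[-1,1]$, and the noise $\xi_j\sim\mathcal N(0,\tau^2)$ is independent of the input, with $\tau\ge0$. As in [WW23], predictions are clipped: $f_\theta=\pi\circ h_\theta$. Define
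$$\hat{\mathcal L}(\theta)=\frac1n\sum_j(f_\theta(\mathbf x_j)-y_j)^2,\qquad\mathcal E(\theta)=\|f_\theta-h^*\|_{L^2}^2.$$

### 2.1 Network Architectures

Each network has $L$ hidden layers of arbitrary finite widths. Its input is $z^{(0)}=\mathbf x$ and its output is $h_\theta=W^{(L+1)}z^{(L)}+b^{(L+1)}\in\mathbb R$.

**FCNs.** Here $z^{(l)}=\sigma(W^{(l)}z^{(l-1)}+b^{(l)})$. The depth is arbitrary, and we set $s=d$.

**LCNs.** Here $d=s^L$ with $s\ge2$. Layer $l$ has positions $i\in[d/s^l]$, each holding a vector of channels:
$$z_i^{(l)}=\sigma\big(W_i^{(l)}z_{I_i}^{(l-1)}+b_i^{(l)}\big),\qquad I_i=\{(i-1)s+1,\dots,is\}.$$
The layer norm is given by $\|W^{(l)}\|_F^2=\sum_i\|W_i^{(l)}\|_F^2$.

**CNNs.** These are LCNs with $W_i^{(l)}=W^{(l)}$ and $b_i^{(l)}=b^{(l)}$. The shared filter is counted once in $\|W^{(l)}\|_F$.

**Regularizer.** Biases are not penalized. Put
$$\|\theta\|^2=\sum_{l=1}^{L+1}\|W^{(l)}\|_F^2,\qquad R(\theta)=\prod_{l=1}^{L+1}\|W^{(l)}\|_F.$$
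Since patches do not overlap, $h_\theta$ is $R(\theta)$-Lipschitz. Multiplying $W^{(l)}$ by $t_l>0$ and $b^{(l)}$ by $t_1\cdots t_l$ multiplies $h_\theta$ by $\prod_lt_l$. So norm can be moved freely between layers, and
$$R(\theta)^2\le\big(\|\theta\|^2/(L+1)\big)^{L+1},\tag{1}$$
with equality when the layers are *balanced*, that is, have equal norms.

### 2.2 Learning Rules

**Definition 2.1.** A network $\hat\theta$ is *norm-efficient* if $R(\hat\theta)\le2R(\theta)$ for every $\theta$ of the same architecture with $\hat{\mathcal L}(\theta)\le\hat{\mathcal L}(\hat\theta)$.

This includes minimum-norm interpolants. It also includes every global minimizer of
$$\hat{\mathcal L}(\theta)+r\big(\|W^{(1)}\|_F,\dots,\|W^{(L+1)}\|_F\big)$$
with $r$ strictly increasing in each argument, and hence weight decay with any positive layerwise coefficients. Indeed, a competitor with smaller $R$ can be rescaled to have a smaller norm in every layer.

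**Definition 2.2.** The *sample complexity* $\mathcal C(h^*,\epsilon)$ is the least $n\ge16$ such that, with probability at least $1/2$, some norm-efficient network has $\mathcal E\le\epsilon$. The *cost* of the target is
$$\Gamma_\epsilon(h^*)=s\cdot\inf\{R(\theta)^2:\mathcal E(\theta)\le\epsilon\}.$$

## 3 A Sample Complexity Law for Every Target

All statements in this section hold for each of the three architectures.

**Theorem 3.1 (Upper bound).** *Let $\lambda=C(1+\tau)L\sqrt{s/n}\,\log n$. With probability at least $1-1/n$, every $\hat\theta$ that minimizes $\hat{\mathcal L}+\lambda R$ to within an additive $\lambda$ satisfies*
$$\mathcal E(\hat\theta)\le\inf_\theta\big\{\mathcal E(\theta)+3\lambda(1+R(\theta))\big\}.$$

**Theorem 3.2 (Lower bound).** *Let $n\le e^{c\sqrt d}$. With probability at least $1-1/n$ over the inputs, and for all labels, every norm-efficient $\hat\theta$ satisfies*
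$$sR(\hat\theta)^2\le n\kappa(n).$$
*On this event, if $n\kappa(n)<\Gamma_\epsilon(h^*)$, then every norm-efficient network has error greater than $\epsilon$.*

**Corollary 3.3 (The law).** *For every $h^*$ and every $\epsilon\in(0,1]$,*
$$\min\{\Gamma_\epsilon^{1-o(1)},e^{c\sqrt d}\}\le\mathcal C(h^*,\epsilon)\le\widetilde O\Big(\frac{(1+\tau)^2L^2(s+\Gamma_{\epsilon/2})}{\epsilon^2}\Big),$$
*where $o(1)$ is a universal function of $\Gamma_\epsilon$ that tends to zero as $\Gamma_\epsilon\to\infty$.*

The proofs are in Appendices C and D. The upper bound rests on the following estimate, in which $\operatorname{Rad}_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_j\varepsilon_jf(\mathbf x_j)$ and the $\varepsilon_j$ are independent random signs.

**Theorem 3.4 (Capacity).** *For every $\rho\ge1$,*
$$\operatorname{Rad}_n\{f_\theta:R(\theta)\le\rho\}\le C\rho L\sqrt{\frac{s\log n}{n}}.$$

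**Proof idea.** A ReLU can be removed from a sum with random signs at no cost, by contraction. A shared filter can be removed from a sum with fixed signs at a small additive cost, because it merely turns each patch into $s$ independent subpatches with weights of unit norm. We show that the two kinds of sums agree up to a factor $1+O(n^{-1/2})$. We can therefore alternate between them through $\sqrt n$ layers.

Theorem 3.4 says that networks with $sR^2\ll n$ generalize. Theorem 3.2 says that at $sR^2\approx n$ a network can already memorize, so a norm-efficient learner never pays more. It can find the target only when the target is cheaper than memorization.

**Remark 3.5 (Finite width).** The memorizing network has $O(n)$ channels. Theorem 3.2 therefore also holds for any fixed widths of at least $Cn$. Theorem 3.1 holds for any fixed widths, with the infimum taken over those widths.

**Remark 3.6 (Quadratic penalty).** By (1), penalizing $R$ amounts to penalizing $\|\theta\|^{L+1}$. For the usual penalty $\mu\|\theta\|^2$ with tuned $\mu$, Appendix C.3 proves the upper bound of Corollary 3.3 with an extra factor $(64(1+\tau^2)/\epsilon)^{L+1}$. For fixed $\epsilon$ and $\tau$ and logarithmic depth, this factor is polynomial in $d$. The superpolynomial separation below therefore holds for this penalty too.

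## 4 Learning Sparse Functions

In Sections 4 and 5, CNNs and LCNs have filter size two, and all three architectures have depth $L=\log_2d$. Asymptotic statements are for $d\to\infty$, with $\tau$ fixed and $\epsilon>0$ fixed and sufficiently small.

**Proposition 4.1.** *For $h^*=\pi(x_1x_2)$, we have $\Gamma_\epsilon^{\rm cnn},\Gamma_\epsilon^{\rm lcn}=O(1)$ and $\Gamma_\epsilon^{\rm fcn}=\Theta(d)$. For $h^*=\pi(x_1x_d)$, all three costs are $\Theta(d)$.*

The proof is in Appendix E.3. With Corollary 3.3, it gives the first two rows of the table.

[WW23] showed that CNNs with $2k$ channels in their intermediate layers learn $k$-sparse functions on the cube from $\widetilde O(\log^2d)$ samples, wherever the relevant pixels lie. At unlimited width, the location matters. Pixels $1$ and $d$ use opposite halves of every filter, and carrying both costs a factor $\sqrt2$ in each layer.

## 5 The Value of Weight Sharing and Locality

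Call $h^*$ *transitive* if the pixel permutations $Q$ with $h^*\circ Q=\pm h^*$ act transitively on $[d]$. Every function invariant under cyclic shifts is transitive. Our two examples are
$$h_{\rm mean}=\pi\Big(d^{-1/2}\sum_ix_i\Big),\qquad h_{\rm sep}=\pi(aT_1T_2).$$
Here $a>0$ is a constant, and $T_1,T_2$ are the sums of $d^{-1/2}(x_{2i-1}^2-x_{2i}^2)$ over the patches in the left and right halves of the input. Up to scaling, $h_{\rm sep}$ is the separation task of [WW23]. It is transitive because we may permute the patches within a half, exchange the halves, or swap the two pixels of every patch in one half.

### 5.1 CNNs vs. LCNs

We first show that an LCN of moderate norm ignores almost all of its input.

**Theorem 5.1 (LCNs see few pixels).** *For every LCN $\theta$ and every integer $K\ge16$, there is a set $S$ of at most $2K$ pixels with*
$$\big\|f_\theta-\mathbb E[f_\theta\mid\mathbf x_S]\big\|_{L^2}^2\le R(\theta)^2\,K^{1-\frac12\log_2K}.$$

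**Proof idea.** Signals from $K$ patches occupy at least $K$ positions in the first layer, $K/2$ in the second, and so on. An LCN must divide each layer's norm among those positions, and the losses multiply. A CNN pays for all positions at once.

**Theorem 5.2 (Weight sharing).**

1. *For every target, $\Gamma_\epsilon^{\rm lcn}\le d^{(L-1)/2}\,\Gamma_\epsilon^{\rm cnn}$.*
2. *If $h^*$ is transitive with variance $V$, $d\ge64$ and $\epsilon\le V/8$, then $\Gamma_\epsilon^{\rm lcn}\ge4V\,d^{L/2-3}$.*
3. *For $h_{\rm mean}$ and $h_{\rm sep}$, $\Gamma_\epsilon^{\rm cnn}=O(1)$.*

The proofs are in Appendices E.2 and E.4. By Corollary 3.3, CNNs learn both examples from $\widetilde O(\log^2d)$ samples, while LCNs need $d^{\frac12\log_2d-O(1)}$. In comparison, the local permutation group of [WW23] has $2^{d/2}$ elements and cannot yield a lower bound beyond $O(d)$. There is no conflict with their $\widetilde O(d)$ upper bound, whose LCN is too narrow to memorize.

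**Remark 5.3.** Theorem 5.1 needs no optimality. If $\hat{\mathcal L}(\theta)+\mu\|\theta\|^2=O(1)$ for a fixed $\mu>0$, then (1) gives $R(\theta)=d^{O(1)}$. Such an LCN is close to a function of $2^{O(\sqrt{\log d})}$ pixels, regardless of its width, the sample size or the optimizer.

### 5.2 LCNs vs. FCNs

**Theorem 5.4 (Locality).**

1. *For every target, $\Gamma_\epsilon^{\rm fcn}\le\frac d2\,\Gamma_\epsilon^{\rm lcn}$.*
2. *We have $\Gamma_\epsilon^{\rm fcn}(h_{\rm mean})=\Theta(d)$ and $\Gamma_\epsilon^{\rm fcn}(h_{\rm sep})=\Theta(d^2)$.*

The proof is in Appendix E.5, and it completes the table. Proposition 4.1 shows that the factor in part 1 has the right order. Thus locality alone can save a factor of order $d$ and no more. On $h_{\rm mean}$ and $h_{\rm sep}$ it is superpolynomially harmful unless the weights are also shared.

## 6 Conclusion

For wide norm-regularized networks, the single quantity $sR^2$ governs the sample complexity of every target. It shows that deep CNNs can learn from polylogarithmically many samples without any limit on their width. It also shows that weight sharing can be worth far more than symmetry arguments detect.

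Like the upper bounds of [WW23], the law concerns solutions of a regularized problem. We do not show that gradient descent finds them. Our CNN bound uses independent pixels and non-overlapping filters, and we do not determine the sharp dependence on $\epsilon$. It also remains open whether $\Gamma_\epsilon^{\rm fcn}/\Gamma_\epsilon^{\rm cnn}$ can exceed $d^2$ by a polynomial factor.

# Appendix

## A Related Works

**Separations between architectures.** The equivariance method of [Ng04] underlies the polynomial gaps in [LZA21, WW23, LKW+24]. Those lower bounds cover all equivariant algorithms, whereas ours cover norm-efficient learners. The superpolynomial bounds of [MS21, AB22] are computational and rely on imprecise gradients or cryptographic assumptions. [LSP+26] study overparameterized two-layer networks through the stability of gradient descent. See also [MW26] for recent work on the two biases.

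**Norm-based generalization.** Layer peeling goes back to [BM02, NTS15, GRS18], and the FCN case of Theorem 3.4 is essentially known. Bounds for CNNs appear in [LS20, LMLK21, VSS22, GXGP23]. To our knowledge, none gives a bound for deep CNNs in terms of $R$ that is both independent of width and polylogarithmic in $d$. We use the input distribution in an essential way, since a CNN with $R=1$ can amplify a constant image by $\sqrt d$. Balanced signs appear as the maximum discrepancy in [BM02] and as the permutational complexity in [TZB15]. Lemma B.1 is a weighted variant of their comparisons with random signs.

**Memorization and representation cost.** Our learning rules and lower-bound strategy follow [POW+24], who distinguish polynomial from exponential sample sizes for shallow FCNs. The competition between memorizing and generalizing solutions is also the explanation of grokking proposed in [VSK+23]. [BELM20] obtained nearly optimal total weight for approximate memorization when $n\le\operatorname{poly}(d)$. Lemma D.1 borrows their derivative neurons and residual correction, but it is exact and allows $n\le e^{c\sqrt d}$. We need this range in order to memorize from polylogarithmically many pixels. Sparsity and low-rank effects of deep weight penalties are studied in [GLSS18, DKS21, Jac23], and the associated function spaces in [OP26].

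## B Technical Background

### B.1 Standard Tools

We use the following facts, together with symmetrization and McDiarmid's inequality; see [BLM13].

**Gaussian concentration.** If $Z$ is a 1-Lipschitz function of a standard Gaussian vector, then $\mathbb P(Z>\mathbb EZ+a)\le e^{-a^2/2}$ for $a\ge0$. For $J$ such functions,
$$\mathbb E\max_{r\le J}Z_r\le\max_{r\le J}\mathbb EZ_r+\sqrt{2\log J}.\tag{2}$$

**Poincaré inequality.** For a Lipschitz function $f$ and an orthogonal projection $P$,
$$\|f-\mathbb E[f\mid P\mathbf x]\|_{L^2}^2\le\mathbb E|(I-P)\nabla f|^2.\tag{3}$$

**Contraction.** If the maps $\phi_j$ are 1-Lipschitz, then $\mathbb E\sup_v\sum_j\varepsilon_j\phi_j(v_j)\le\mathbb E\sup_v\sum_j\varepsilon_jv_j$.

### B.2 Balanced Signs and Random Signs

Call a function on $\mathbb R^k$ *standard* if it is 1-Lipschitz and has mean zero. By (3), its $L^2$ norm is at most one. Fix an even $n\ge16$ and independent standard Gaussian vectors $X_{ij}$, for $i\in[N]$ and $j\in[n]$. For a class $\mathcal F$ of standard functions and $t\in\mathbb R^N$, set
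$$Z_t(\mathcal F)=\sup_{f\in\mathcal F}\frac1{\sqrt n}\sum_{i,j}t_i(-1)^jf(X_{ij}),\qquad\Psi_N(\mathcal F)=\sup_{|t|\le1}\mathbb EZ_t(\mathcal F).$$
Define $\Phi_N(\mathcal F)$ in the same way, with independent random signs $\varepsilon_{ij}$ in place of $(-1)^j$. Both quantities are unchanged by taking convex hulls. When $|t|\le1$, Cauchy–Schwarz shows that $Z_t(\mathcal F)$ is a 1-Lipschitz function of the array $(X_{ij})$.

**Lemma B.1.** $(1-n^{-1/2})\Psi_N(\mathcal F)\le\Phi_N(\mathcal F)\le(1+n^{-1/2})\Psi_N(\mathcal F)$.

*Proof.* By separability and monotone convergence, we may take $\mathcal F$ finite. Let $Y_{ij}=(f(X_{ij}))_{f\in\mathcal F}$, and let $S_p$ be a sum of $p$ independent copies of this centered vector.

Write $A\preceq B$ if $\mathbb EH(A)\le\mathbb EH(B)$ for all convex $H$. This order is preserved by scalar multiples and by independent sums. Jensen's inequality gives three facts:

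- $S_p\preceq S_q$ for $p\le q$.
- $S_q\preceq(q/p)S_p$ for $1\le p\le q$, by averaging over the subsets of size $p$.
- $A\preceq aA$ for centered $A$ and $a\ge1$.

Hence $S_q\preceq aS_p$ whenever $p\ge1$ and $a\ge\max(1,q/p)$.

Condition on the signs and put $\delta_i=|\sum_j\varepsilon_{ij}|/n$. The numbers of positive and negative signs in row $i$ are $(1\pm\delta_i)n/2$. For either number $p$, we get
$$(1-\delta_i)S_{n/2}\preceq S_p\preceq(1+\delta_i)S_{n/2}.$$
When $\delta_i=1$, the left relation is Jensen's inequality. With $A_i=\sum_j(-1)^jY_{ij}$, it follows that
$$\sum_it_i(1-\delta_i)A_i\ \preceq\ \sum_{i,j}t_i\varepsilon_{ij}Y_{ij}\ \preceq\ \sum_it_i(1+\delta_i)A_i.$$

Take $H$ to be the largest coordinate divided by $\sqrt n$, and average over the signs. Since $\mathbb E\delta_i^2=1/n$, the right side contributes at most
$$\Psi_N\cdot\Big(1+\mathbb E\big(\textstyle\sum_it_i^2\delta_i^2\big)^{1/2}\Big)\le(1+n^{-1/2})\Psi_N.$$
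By Jensen's inequality in $(\delta_i)$, the left side contributes at least $(1-\mathbb E\delta_1)\mathbb EZ_t\ge(1-n^{-1/2})\mathbb EZ_t$. ∎

## C Capacity Control: Proofs of the Upper Bounds

### C.1 Peeling One Layer

For a class $\mathcal U=-\mathcal U$ of standard functions, define another such class by
$$\mathsf A(\mathcal U)=\big\{\pm\big(\sigma(u+b)-\mathbb E\sigma(u+b)\big):u\in\mathcal U,\ b\in\mathbb R\big\}.$$

**Lemma C.1 (Activation).** *If $\log N\le n$, then*
$$\Psi_N(\mathsf A(\mathcal U))\le(1+Cn^{-1/2})\Psi_N(\mathcal U)+C\sqrt{\log n}.$$

*Proof.* Write $\Psi=\Psi_N(\mathcal U)$ and fix $|t|\le1$.

*Step 1: biases in a unit interval.* For an integer $r$ and a sign $\omega$, let $\mathcal G_{r,\omega}$ be the subclass with outer sign $\omega$ and $b\in[r,r+1]$. Put $\phi(v)=\omega(\sigma(v+r)-\sigma(r))$. The members of $\mathcal G_{r,\omega}$ are $\phi(u+\beta)-\mathbb E\phi(u+\beta)$ with $\beta\in[0,1]$, and $|\mathbb E\phi(u+\beta)|\le2$.

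Since $\mathbb E|n^{-1/2}\sum t_i\varepsilon_{ij}|\le1$, contraction gives $\Phi_N(\mathcal G_{r,\omega})\le\Phi_N(\mathcal U)+3$. Two applications of Lemma B.1 then give
$$\mathbb EZ_t(\mathcal G_{r,\omega})\le(1+Cn^{-1/2})\Psi+4.$$

*Step 2: large biases.* The envelope $M=\sup_{u\in\mathcal U}|u|$ is 1-Lipschitz. Conditioning on one sample and applying Jensen's inequality gives $\mathbb EM\le\sqrt n\,\Psi$. For $B=\lceil\sqrt n(\Psi+2)\rceil$, Gaussian concentration gives $\mathbb E(M-B)_+\le e^{-2n}$.

If $b<-B$, then $|\sigma(u+b)-\sigma(u-B)|\le(M-B)_+$. If $b>B$, the identity $\sigma(v)=v+\sigma(-v)$ shows that $\sigma(u+b)$ and $\sigma(u+B)$ differ by a constant plus a term of size at most $(M-B)_+$. Constants cancel in $Z_t$. So restricting to $|b|\le B$ changes $\mathbb EZ_t$ by at most $\sqrt{Nn}\,e^{-2n}\le1$.

*Step 3: combining the intervals.* There remain $4B$ subclasses. By (2), taking their maximum costs
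$$\sqrt{2\log(4B)}\le\sqrt{2\log(4n)+2\log\big((\Psi+3)/\sqrt n\big)}\le C\sqrt{\log n}+\Psi/\sqrt n.$$
Adding the three bounds proves the lemma. ∎

For a class $\mathcal G$ of standard functions on $\mathbb R^k$, define a symmetric class of standard functions on $\mathbb R^{sk}$ by
$$\mathsf F(\mathcal G)=\operatorname{conv}\Big\{(x^1,\dots,x^s)\mapsto\sum_ra_rg(x^r):|a|\le1,\ g\in\mathcal G\Big\}.$$
Weight sharing enters here: the same $g$ is applied to all $s$ blocks.

**Lemma C.2 (Shared filter).** $\Psi_N(\mathsf F(\mathcal G))\le(1-1/n)^{-1}\big(\Psi_{sN}(\mathcal G)+\sqrt{2s\log(3n)}\big)$.

*Proof.* Split each $X_{ij}$ into its $s$ independent blocks. Then $Z_t(\mathsf F(\mathcal G))=\sup_{|a|\le1}Z_{t\otimes a}(\mathcal G)$. The function $a\mapsto Z_{t\otimes a}(\mathcal G)$ is convex and positively homogeneous.

Take a $1/n$-net of the unit sphere of $\mathbb R^s$ with at most $(3n)^s$ points. Its convex hull contains the ball of radius $1-1/n$. Hence the supremum is at most $(1-1/n)^{-1}$ times the maximum over the net. Since $|t\otimes a|\le1$, inequality (2) finishes the proof. ∎

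### C.2 Proof of Theorem 3.4

The claim is trivial when $n<sL^2$, because $|f_\theta|\le1$. Since $n\operatorname{Rad}_n$ is nondecreasing in $n$, we may assume that $n\ge sL^2$ is even.

**The classes.** In all cases put $\mathcal G_l=\mathsf A(\mathcal U_l)$ for $1\le l\le L+1$, with $\mathcal U_l$ defined as follows.

- For CNNs, let $\mathcal G_0=\{x\mapsto\pm x\}$, let $\mathcal U_l=\mathsf F(\mathcal G_{l-1})$ for $l\le L$, and let $\mathcal U_{L+1}=\operatorname{conv}\mathcal G_L$.
- For LCNs and FCNs, let $\mathcal U_1$ consist of the linear forms of norm at most one supported on one patch. An FCN has a single patch. Let $\mathcal U_{l+1}=\operatorname{conv}\mathcal G_l$.

For CNNs, $\Psi_N(\mathcal G_0)\le1$ for every $N$. We apply Lemmas C.1 and C.2 at layer $l\le L$ with $N=s^{L-l}$, which is allowed because $\log N\le L\log s\le n$. At the output we apply Lemma C.1 with $N=1$.

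For the other architectures, (2) gives $\Psi_1(\mathcal U_1)\le\sqrt s+\sqrt{2\log(d/s)}\le CL\sqrt s$, and we apply Lemma C.1 with $N=1$ at every layer.

Since $(1+Cn^{-1/2})^{2L+1}$ is bounded by an absolute constant, in all cases
$$\Psi_1(\mathcal G_{L+1})\le CL\sqrt{s\log n}.\tag{4}$$

**The networks.** Consider a CNN whose layers have unit norm. We claim that channel $p$ of layer $l$, as a function of its receptive field, equals $\nu_pg_p$ plus a constant, where $g_p\in\mathcal G_l$, $\nu_p\ge0$ and $\sum_p\nu_p^2\le1$.

This holds at $l=0$. A channel of the next layer with filter $w=(w_{p,r})$ has preactivation $\sum_p\nu_p\sum_rw_{p,r}g_p(x^r)$ plus a constant. Since $\sum_p\nu_p|w_{p,:}|\le|w|$, this sum lies in $|w|\,\mathcal U_{l+1}$. By homogeneity of $\sigma$, the new channel has the claimed form with $\nu=|w|$. The squares of these coefficients sum to one.

The same induction applies to LCNs and FCNs, starting from $l=1$, with $p$ ranging over all units of a layer.

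After rescaling, every network with $R(\theta)\le\rho$ therefore has the form $h_\theta=\rho(u+b)$ with $u\in\mathcal U_{L+1}$. As $\pi(v)=\sigma(v+1)-\sigma(v-1)-1$, we get $f_\theta-\mathbb Ef_\theta\in\rho(\mathcal G_{L+1}+\mathcal G_{L+1})$. Thus
$$\operatorname{Rad}_n\le\frac{2\rho\,\Phi_1(\mathcal G_{L+1})+1}{\sqrt n}.$$
Lemma B.1 and (4) complete the proof. ∎

### C.3 Proofs of Theorem 3.1 and Remark 3.6

With probability at least $1-2/n^2$, all $|\xi_j|$ are at most $T=\tau\sqrt{6\log n}$. Conditionally on this event, the noises remain independent and centered.

The function $(f_\theta-h^*)^2-2\xi(f_\theta-h^*)$ has mean $\mathcal E(\theta)$. It is bounded by $4+4T$ and is $(4+2T)$-Lipschitz in the value of $f_\theta$. Apply symmetrization, contraction, Theorem 3.4 and McDiarmid's inequality. Except with probability $n^{-2\rho^2}$, its empirical mean is within $C(1+T)\rho L\sqrt{s\log n/n}$ of $\mathcal E(\theta)$, uniformly over $R(\theta)\le\rho$.

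A union bound over $\rho=1,2,4,\dots$ shows that, with overall probability at least $1-1/n$,
$$\Big|\hat{\mathcal L}(\theta)-\frac1n\sum_j\xi_j^2-\mathcal E(\theta)\Big|\le\lambda(1+R(\theta))\quad\text{for all }\theta.\tag{5}$$
Apply (5) to both sides of $\hat{\mathcal L}(\hat\theta)+\lambda R(\hat\theta)\le\hat{\mathcal L}(\theta)+\lambda R(\theta)+\lambda$. This gives $\mathcal E(\hat\theta)\le\mathcal E(\theta)+2\lambda R(\theta)+3\lambda$, which proves Theorem 3.1.

For Remark 3.6, take a balanced $\theta_0$ with $\mathcal E(\theta_0)\le\epsilon/2$ and $0<sR(\theta_0)^2\le\Gamma_{\epsilon/2}+s$, adding inactive units if necessary. Set $\mu=\epsilon/(4\|\theta_0\|^2)$ and $B=64(1+\tau^2)/\epsilon$. By Markov's inequality, $\hat{\mathcal L}(\theta_0)\le8+16\tau^2$ with probability at least $7/8$.

Any $\hat\theta$ whose penalized objective is at most that of $\theta_0$ then satisfies $\|\hat\theta\|^2\le B\|\theta_0\|^2$ and $\hat{\mathcal L}(\hat\theta)\le\hat{\mathcal L}(\theta_0)+\epsilon/4$. By (1) and (5),
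$$\mathcal E(\hat\theta)\le\tfrac34\epsilon+2\lambda\big(1+B^{(L+1)/2}R(\theta_0)\big),$$
which is at most $\epsilon$ at the stated sample size. ∎

## D Memorization: Proofs of the Lower Bounds

### D.1 Interpolation with Nearly Optimal Weight

**Lemma D.1.** *There is an absolute constant $C_0$ with the following property. Let $k\ge C_0\log^2n$, and let $\mathbf x_1,\dots,\mathbf x_n\sim\mathcal N(0,I_k)$ be independent. With probability at least $1-1/n$, every $v\in[-1,1]^n$ is interpolated by a finite network $b_0+\sum_ra_r\sigma(w_r\cdot\mathbf x+b_r)$ with*
$$\sum_r|a_r||w_r|\le C\sqrt{n/k}\,\log^4n.$$

*Proof.* Suppose first that $n\le k/4$. The least singular value of the data matrix is at least $\sqrt k-\sqrt n-a$ except with probability $e^{-a^2/2}$ [DS01]. Taking $a=\sqrt k/4$ gives a linear interpolant of norm at most $4\sqrt{n/k}$. One ReLU with a large bias realizes it on the data.

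Now let $n>k/4$ and put $p=\lceil2\log n\rceil$.

*Step 1: the data.* With probability at least $1-1/n$,
$$|\mathbf x_j|^2\le2k,\qquad|\mathbf x_i\cdot\mathbf x_j|\le4\sqrt{k\log n}\quad(i\ne j),\qquad\Big|\sum_jm_j\mathbf x_j\Big|^2\ge k/2,\tag{6}$$
where the last bound holds for all nonzero $m\in\mathbb Z^n$ with $\|m\|_1\le2p$. The first two bounds follow from Gaussian tail estimates. For the last, there are at most $(2n+1)^{2p}$ vectors $m$, each failing with probability at most $e^{-k/16}$, so a large $C_0$ suffices. Fix data satisfying (6).

Let $\|v\|_*$ be the infimum of $\sum|a_r||w_r|$ over all interpolants of $v\in\mathbb R^n$. The points are distinct, so this is a finite, and hence continuous, seminorm. For $|t|\le A$, Taylor's formula gives
$$\cos(t+b)=\cos(b-A)-\sin(b-A)\,\sigma(t+A)-\int_{-A}^A\cos(r+b)\,\sigma(t-r)\,dr.$$
Consequently, for all $w$ and $b$,
$$\big\|(\cos(w\cdot\mathbf x_j+b))_j\big\|_*\le|w|\big(1+2\max_j|w\cdot\mathbf x_j|\big).\tag{7}$$

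*Step 2: nearly independent phases.* Draw $w\sim\mathcal N(0,\gamma^2I_k/k)$ with $\gamma^2=8p\log n$, and put $\zeta_j=e^{-\mathrm iw\cdot\mathbf x_j}$. For every $m$ as in (6), $|\mathbb E\prod_j\zeta_j^{m_j}|\le e^{-\gamma^2/4}=n^{-2p}$.

Expand the $2p$-th moment, as for lacunary series [Rud60], and separate the terms whose phases cancel. For $\alpha\in\mathbb R^n$ this gives
$$\mathbb E\Big|\sum_j\alpha_j\zeta_j\Big|^{2p}\le p!\,|\alpha|^{2p}+n^{-2p}\|\alpha\|_1^{2p}\le p^p|\alpha|^{2p}.\tag{8}$$

*Step 3: an approximate interpolant.* Given $v\in[-1,1]^n$, set
$$u=\sum_jv_j\zeta_j\frac{\mathbf x_j}{|\mathbf x_j|^2}\in\mathbb C^k,\qquad F_w(\mathbf x)=\operatorname{Re}\big[(u\cdot\mathbf x)\,e^{\mathrm iw\cdot\mathbf x}\big],$$
where the dot product is bilinear. The $j$-th summand of $F_w(\mathbf x_j)$ equals $v_j$. Every other summand has size at most $2$ and mean at most $2n^{-2p}$ in absolute value. Hence
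$$|F_w(\mathbf x_j)|\le2n,\qquad|\mathbb EF_w(\mathbf x_j)-v_j|\le2n^{1-2p}.$$

By (6) and (8), $\|u\cdot\mathbf x_j\|_{L^{2p}}^2\le p(1+64n\log n/k)$. Applying (8) to each coordinate of $u$ and using Minkowski's inequality gives $\||u|\|_{L^{2p}}^2\le2pn/k$.

Let $T=3\sqrt{68pn\log n/k}$, and let $G$ be the event that
$$|u|\le T,\quad\max_j|u\cdot\mathbf x_j|\le T,\quad|w|\le2\gamma,\quad\max_j|w\cdot\mathbf x_j|\le4\gamma\sqrt{\log n}.$$
Markov's inequality and Gaussian tail bounds give $\mathbb P(G^c)\le4n^{-3}$. Thus $v'_j=\mathbb E[F_w(\mathbf x_j)\mathbf 1_G]$ satisfies $\|v-v'\|_\infty\le1/2$.

*Step 4: its weight.* Fix numbers $c_r$ with $\sum_{r\ge1}r^2|c_r|<\infty$ and $\sum_rc_r\sin(rt)=t$ on $[-1,1]$. The Fourier coefficients of a smooth odd periodic extension will do. On $G$, for $u'\in\{\operatorname{Re}u,\operatorname{Im}u\}$,
$$u'\cdot\mathbf x_j=T\sum_rc_r\sin(r\,u'\cdot\mathbf x_j/T).$$
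On the data, $F_w$ is therefore a combination of shifted cosines with frequencies $w\pm ru'/T$. The coefficients belonging to a given $r$ have total size at most $2T|c_r|$. By (7) and Jensen's inequality,
$$\|v'\|_*\le2T\sum_r|c_r|(2\gamma+r)\big(1+8\gamma\sqrt{\log n}+2r\big)\le K:=C\sqrt{n/k}\,\log^4n.$$

Finally, $\Lambda=\sup_{\|v\|_\infty\le1}\|v\|_*$ is finite. Writing $v=v'+(v-v')$ gives $\Lambda\le K+\Lambda/2$, so $\Lambda\le2K$. ∎

By Carathéodory's theorem, $n+1$ neurons suffice for the same values and total weight. After rescaling each neuron so that $|a_r|=|w_r|$, the total weight equals the product of the two layer norms.

### D.2 Proof of Theorem 3.2

Let $q\ge1$ be the least integer with $k=s^q\ge C_0\log^2n$. The assumption on $n$ ensures that $k\le d$. For an FCN, $q=1$. Apply Lemma D.1 to the first $k$ pixels, with $v_j=\pi(y_j)$. We embed the interpolant in the architecture, using large biases to make units linear on the training inputs.

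- Each layer $l<q$ copies its input into separate channels by the identity filter. In an LCN, only the positions above the first $k$ pixels have nonzero weights. In either architecture, the squared layer norm is at most $k$.
- Layer $q$ computes the neurons of the interpolant.
- Layer $q+1$ forms their linear combination at the first position.
- Each later layer forwards this number with a single unit weight.

The resulting network $\theta$ satisfies
$$R(\theta)^2\le Ck^{q-1}\,\frac nk\,\log^8n.$$
If $q\ge2$, then $s\le s^{q-1}<C_0\log^2n$. Hence $k\le C_0^2\log^4n$ and $q\le\log_2k$, so $k^{q-1}\le\exp(C(\log\log n)^2)$. Since $k\ge s$, in every case $4sR(\theta)^2\le n\kappa(n)$.

The values $\pi(y_j)$ minimize the training loss among all predictors with range in $[-1,1]$. So every norm-efficient $\hat\theta$ has $R(\hat\theta)\le2R(\theta)$. ∎

### D.3 Proof of Corollary 3.3

If $n=\mathcal C(h^*,\epsilon)\le e^{c\sqrt d}$, Theorem 3.2 forces $n\kappa(n)\ge\Gamma_\epsilon$. Thus either $n\ge\Gamma_\epsilon$ or $n\ge\Gamma_\epsilon/\kappa(\Gamma_\epsilon)$. This is the lower bound.

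At the stated upper bound on $n$, Theorem 3.1 gives error at most $\epsilon$ for every approximate minimizer $\theta_1$. It remains to find one that is norm-efficient. Let $\rho=\inf\{R(\theta):\hat{\mathcal L}(\theta)\le\hat{\mathcal L}(\theta_1)\}$.

If $\rho>0$, choose a member of this set with $R\le\min(2\rho,R(\theta_1))$. If $\rho=0$, the set contains predictors with arbitrarily small Lipschitz constants. Passing to a limit, it contains a constant network with $R=0$, and we choose that one. In both cases the chosen network is norm-efficient and is still an approximate minimizer. ∎

## E Proofs of Sections 4 and 5

All four example targets have mean zero, and their variances are bounded away from zero as $d\to\infty$. For $h_{\rm sep}$ this follows from the central limit theorem. We take $\epsilon$ below one eighth of these variances.

In constructions we may treat any unit as linear. To do so, add a large bias and subtract its effect in the next layer. This leaves $R$ unchanged, and the clipped output converges in $L^2$ as the bias grows. We also use that one-hidden-layer ReLU networks on $\mathbb R^2$ are dense in Gaussian $L^2$ and approximate continuous functions uniformly on compact sets.

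### E.1 Symmetric Targets Are Spread Out

**Lemma E.1.** *Let $h\in L^2$ have variance $V$. There is a positive semidefinite matrix $M$ with trace $V$ such that:*

1. *$\operatorname{Var}(\mathbb E[h\mid P\mathbf x])\le\operatorname{tr}(PM)$ for every orthogonal projection $P$.*
2. *$M$ commutes with every orthogonal $Q$ satisfying $h\circ Q=\pm h$.*

*Proof.* Let $A_k$ be the symmetric tensors in the orthonormal Hermite expansion of $h$, so that $V=\sum_{k\ge1}\|A_k\|_F^2$. Flatten $A_k$ to a $d\times d^{k-1}$ matrix $\bar A_k$, and set $M=\sum_{k\ge1}\bar A_k\bar A_k^\top$.

The tensors of $\mathbb E[h\mid P\mathbf x]$ are $P^{\otimes k}A_k$, and $\|P^{\otimes k}A_k\|_F\le\|P\bar A_k\|_F$. This proves part 1. If $h\circ Q=\pm h$, then $(Q^\top)^{\otimes k}A_k=\pm A_k$, so $Q^\top MQ=M$. ∎

### E.2 Proof of Theorem 5.1

We may assume $R=R(\theta)>0$. For a position $u$ of layer $l$, let $\alpha_u=\|W_u^{(l)}\|_F^2/\|W^{(l)}\|_F^2$. These numbers sum to one in each layer. For a first-layer position $v$, let $p_v$ be the product of the $\alpha_u$ along the path from $v$ to the root. Changing patch $v$ affects only this path, so almost everywhere
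$$|\nabla_{I_v}f_\theta|^2\le R^2p_v.\tag{9}$$

Order these products as $p_{(1)}\ge p_{(2)}\ge\cdots$. Fix $k\le d/2$ with $p_{(k)}>0$, and choose $v$ uniformly among the $k$ positions with the largest products. Let $\mu_l$ be the law of its ancestor in layer $l$. Every atom of $\mu_l$ has mass at most $2^{l-1}/k$, so its entropy in bits satisfies $H(\mu_l)\ge(\log_2k-l+1)_+$. By Gibbs' inequality,
$$\log_2p_{(k)}\le\mathbb E\log_2p_v=\sum_{l=1}^L\sum_u\mu_l(u)\log_2\alpha_u\le-\sum_{l=1}^LH(\mu_l)\le-\tfrac12(\log_2k)^2.$$

Let $S$ be the union of the $K$ patches with the largest products, or all pixels if $K\ge d/2$. By (3) and (9), the squared distance in the theorem is at most
$$R^2\sum_{k>K}k^{-\frac12\log_2K}\le R^2K^{1-\frac12\log_2K},$$
where we used $\frac12\log_2K\ge2$. ∎

### E.3 Proof of Proposition 4.1

**Upper bounds.** Fix a one-hidden-layer network approximating $(u,v)\mapsto\pi(uv)$. An FCN can apply it to any two pixels and forward the result, so $R=O(1)$. CNNs and LCNs can do the same for $x_1,x_2$.

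For $x_1,x_d$, a CNN uses two channels in layers $1,\dots,L-1$. The first copies the first channel of the left child, and the second copies the last channel of the right child. An LCN forwards the two pixels along their paths. In both cases each of these layers has norm $\sqrt2$. The fixed network is applied at the top, so $R^2=O(d)$.

**Lower bounds.** Suppose $\mathcal E(\theta)\le\epsilon\le V/8$, where $V=\operatorname{Var}h^*$. By (3),
$$R(\theta)\ge\sqrt{\operatorname{Var}f_\theta}\ge\sqrt V-\sqrt\epsilon.\tag{10}$$
Hence $\Gamma_\epsilon^{\rm fcn}=\Omega(d)$ for both targets.

For $h^*=\pi(x_1x_d)$, let $\Lambda_1$ and $\Lambda_d$ be the Lipschitz constants of $f_\theta$ in the two relevant pixels. The target is odd in each of them. It is therefore at distance at least $\sqrt V$ from every function that ignores one of them, and (3) gives $\Lambda_1,\Lambda_d\ge\sqrt V-\sqrt\epsilon$.

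In each layer $l<L$, the two pixels pass through disjoint sets of weights: different positions in an LCN, and different halves of the filter in a CNN. The product of the norms of these two sets is at most $\|W^{(l)}\|_F^2/2$. Therefore $\Lambda_1\Lambda_d\le2^{-(L-1)}R^2$, and $R^2=\Omega(d)$. ∎

### E.4 Proof of Theorem 5.2

**Part 1.** Regard a CNN as an LCN. The squared norm of layer $l$ is multiplied by $2^{L-l}$, so $R^2$ is multiplied by $2^{L(L-1)/2}=d^{(L-1)/2}$.

**Part 2.** By transitivity, every diagonal entry of the matrix $M$ in Lemma E.1 equals $V/d$. Thus $h^*$ is at distance at least $\sqrt{V/2}$ from every function of at most $d/2$ pixels. If $\mathcal E(\theta)\le V/8$, Theorem 5.1 with $K=d/4$ and the triangle inequality give
$$R(\theta)^2\ge\frac V8K^{\frac12\log_2K-1}=\frac V8\,2^{(L-2)(L-4)/2}=2V\,d^{L/2-3}.$$
Multiplying by $s=2$ gives the claim.

**Part 3.** For $h_{\rm mean}$, use one linear channel and the filter $(1,1)/\sqrt2$ in every layer. Then $R=1$.

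For $h_{\rm sep}$, let $\varphi(u,v)=(u^2-v^2)/2$. Each of $T_1,T_2$ is $\sqrt{4/d}$ times a sum of $d/4$ independent copies of $\varphi$, and has variance one. Choose a mean-zero one-hidden-layer network $\tilde\varphi$ with $\|\tilde\varphi-\varphi\|_{L^2}\le\delta$. By independence, the corresponding sums satisfy $\|\tilde T_i-T_i\|_{L^2}\le\delta$ for every $d$.

Next choose a one-hidden-layer network $g$ within $\eta$ of $\pi(auv)$ on $[-A-1,A+1]^2$. Take $A$ large, then $\eta$ and $\delta$ small. Chebyshev's inequality and uniform continuity on this box show that $\pi(g(\tilde T_1,\tilde T_2))$ has squared error at most $\epsilon/2$. None of these choices depends on $d$.

A CNN computes this function as follows.

- Layer 1 holds the neurons of $\tilde\varphi$.
- Layer 2 adds two adjacent values of $\tilde\varphi$ and divides by $\sqrt2$.
- Layers $3,\dots,L-1$ apply the unit-norm filter $(1,1)/\sqrt2$.
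- Layer $L$ and the output layer compute $g$.

Only four layers can have norm different from one, and their norms do not depend on $d$. ∎

### E.5 Proof of Theorem 5.4

**Part 1.** An LCN is an FCN with block-diagonal weight matrices and the same value of $R$. Only the factor $s$ changes, from $2$ to $d$.

**Part 2.** For $h_{\rm mean}$, a single linear unit gives $R=1$, and (10) gives the matching lower bound.

For $h_{\rm sep}$, place $d/2$ copies of the neurons of $\tilde\varphi$ in the first layer, which then has norm $O(\sqrt d)$. The second layer computes the neurons of $g(\tilde T_1,\tilde T_2)$. It has $O(d)$ weights of size $O(d^{-1/2})$, and hence norm $O(1)$. The remaining layers combine these neurons and forward the result. Thus $R^2=O(d)$.

For the lower bound, split the pixels into four blocks according to parity and half. The target is invariant under separate orthogonal transformations of the four blocks. The matrix $M$ of Lemma E.1 is therefore block diagonal and scalar on each block, so $M\preceq(4V/d)I$. With $K=d/8$, the target is at distance at least $\sqrt{V/2}$ from every function of a $K$-dimensional projection.

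Given an FCN, let $P$ project onto the top $K$ right singular directions of $W^{(1)}$. The remaining singular values are at most $\|W^{(1)}\|_F/\sqrt K$, so $|(I-P)\nabla f_\theta|\le R/\sqrt K$. If $\mathcal E(\theta)\le V/8$, then (3) and the triangle inequality give $R^2\ge VK/8=Vd/64$. Multiplying by $s=d$ yields $\Gamma_\epsilon^{\rm fcn}=\Theta(d^2)$. ∎
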